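# From universal to efficient approximations of invariant/equivariant functions by deep neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the sizes of usual and of layerwise equivariant ReLU networks for an arbitrary permutation group $G$ of degree $n$. Suppose that some permutation representation of dimension $w$, used with any depth and any number of channels, is universal for $G$-invariant functions. We prove that any invariant or equivariant function approximated by a usual network of size $W$ is then approximated, to the same accuracy, by a layerwise equivariant network of size $O(n^2W)+w^{O(\log^2 n)}$. Conversely, some invariant function has usual approximators of quasi-polynomial size, while each of its layerwise equivariant approximators contains a universal representation. Hence, for every group, the cost of equivariance equals the cost of universality up to quasi-polynomial terms.

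## 1 Introduction

Deep neural networks for sets, point clouds and graphs are usually built from layers which commute with a finite group $G$ (Zaheer et al., 2017; Maron et al., 2019). One reason for this design is economy: a model which respects the symmetry of its target should not need more parameters than one which ignores it.

Sannai et al. (2019) supported this view with two results. They derived an equivariant universal approximation theorem from the invariant one, using stabilizer subgroups and induced representations. They also showed that an equivariant layer has far fewer free parameters than a usual layer of the same width. These results leave a gap, because universality does not say how large the approximator is. If a usual network approximates a given equivariant function with few parameters, does some equivariant network do so as well?

Averaging over the group gives such a network at the cost of a factor $|G|$, which may be exponential in $n$. An exponential cost is sometimes unavoidable. For graphs, small equivariant networks fail even to separate the orbits (Cai et al., 1992; Dawar & Wilsenach, 2020). One might expect a second obstruction: the pooled features could determine the orbit of the input and still be too hard to decode.

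We prove that, up to quasi-polynomial terms, there is no second obstruction. The construction applies the stabilizer step of Sannai et al. (2019) to several points at once. It produces invariant features from which a usual network can rebuild the input, up to the action of $G$.

### 1.1 Contributions

- We turn universal approximation theorems with finitely many types of layers, for any permutation group, into efficiency theorems. The bound holds function by function, and its overhead does not depend on the accuracy. For solvable groups, the overhead is polynomial in $w$.
- We prove a converse. Thus a family of groups admits equivariant simulation with quasi-polynomial overhead if and only if it admits universal layers of quasi-polynomial dimension.
- We prove a version for restricted inputs. It applies to every class of graphs, closed under subgraphs, whose weighted members are identified by graph networks of a given order.

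### 1.2 Related works

Universality was proved for sets by Zaheer et al. (2017), and for finite groups by Yarotsky (2022), Maron et al. (2019), Sannai et al. (2019) and Ravanbakhsh (2020). For its relation to the separation of orbits, see Chen et al. (2019) and Pacini et al. (2025).

Siegel et al. (2026) showed that several equivariant models attain the worst-case rates of usual networks on Hölder classes, in fixed dimension as the error tends to zero. Such rates do not address an individual function which has a small network. Bökman & Kahl (2023) and Chen et al. (2025) studied the loss caused by layerwise equivariance in small or shallow networks. Shahverdi et al. (2026) derived layerwise equivariance from identifiability. For sets, a circuit which recovers the sorted input from pooled values appears in *The Cost of Symmetry* (2026). We know of no earlier simulation theorem which assumes only universality.

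The closest ideas come from logic and graph isomorphism. Immerman & Lander (1990) and Gurevich (1997) obtained canonical forms from complete invariants by choosing vertices one after another. An equivariant network cannot make such choices; Lichter & Schweitzer (2022) add them to the model of computation. Without them, one has to invert the invariants. Otto (1997) studied this problem and solved it for two-variable counting logic. Grohe (2017) obtained canonical forms without choices for graphs with an excluded minor, by a structure theory for those graphs.

Our recursion through primitive actions follows Luks (1982), and our treatment of alternating groups uses a theorem of Babai (2016). Supports and symmetric circuits for refinement appear in Anderson & Dawar (2017). Removing discretization errors by a median is an idea of Lu et al. (2021). The new ingredient is Lemma 3.4, which computes the effect of the choices without making them.

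## 2 Preliminaries and main results

Let $n\ge2$, let $X=\{1,\dots,n\}$, and let $G$ be a subgroup of $S_n$. For a finite $G$-set $V$, the group acts on $\mathbb R^V$ by $(g\cdot x)_{g(v)}=x_v$. Logarithms have base $2$. The facts on permutation groups which we cite are stated in Appendix A.

A *network* is a map
$$A_H\circ \mathrm{ReLU}\circ A_{H-1}\circ\cdots\circ \mathrm{ReLU}\circ A_1,$$
where $A_h\colon\mathbb R^{V_{h-1}}\to\mathbb R^{V_h}$ is affine. Its *size* is the number of nodes plus the number of nonzero weights. A *usual* network is one with no further constraint.

**Definition 2.1.** A network is a *$G$-network* if every $V_h$ is a $G$-set, not necessarily faithful, and every $A_h$ is equivariant. A $G$-network with $V_0=X$ is *$G$-invariant* if $V_H$ is a point, and *$G$-equivariant* if $V_H=X$.

The number of free parameters, that is, the dimension of the space of equivariant affine maps on the given layers, is at most the square of the size.

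**Definition 2.2.** A *layer type* is a finite $G$-set $\Omega$ containing $X$ and a further fixed point $*$. A $G$-network *has type* $\Omega$ if every orbit in every layer is isomorphic to an orbit in $\Omega$. Its depth and its number of channels are unrestricted.

We call $\Omega$ *universal* if the $G$-invariant networks of type $\Omega$ approximate every continuous $G$-invariant function on $[0,1]^n$ uniformly. We write $w(G)$ for the least cardinality of a universal layer type.

**Example 2.1.** The model of Zaheer et al. (2017) has type $X\sqcup\{*\}$, so $w(S_n)=n+1$. Networks with tensors of order at most $k$ have type $\bigsqcup_{s=0}^kX^s$. The type $X\sqcup G\sqcup\{*\}$ is always universal, by averaging.

Below, $C$ denotes an absolute constant.

**Theorem 2.1 (Universality implies efficiency).** *Let $\Omega$ be a universal layer type, let $w=|\Omega|$, and let $K\subset\mathbb R^n$ be compact and $G$-stable. Let $F\colon K\to\mathbb R$ be $G$-invariant (resp. let $F\colon K\to\mathbb R^n$ be $G$-equivariant). Suppose that a usual network $\mathcal N$ of size $W$ satisfies $\sup_K\|F-\mathcal N\|_\infty<\epsilon$.*

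*Then there is a $G$-invariant (resp. $G$-equivariant) network $\mathcal M$ with $\sup_K\|F-\mathcal M\|_\infty<\epsilon$ whose size is at most*
$$CnW+w^{C\log^2n}\qquad(\text{resp. } Cn^2W+w^{C\log^2n}).$$
*The orbits in its layers are isomorphic to orbits in $\Omega^4\times X^s$ with $s\le C\log n\log w$.*

*If the nonabelian composition factors of $G$ have order at most $d$, then, with another choice of layers, the term $w^{C\log^2n}$ can be replaced by $w^{C(d)}$.*

The sets $\Omega^4\times X^s$ carry representations induced from stabilizers of $s$ points. The model of Sannai et al. (2019) is induced from stabilizers of one point. The dependence on $w$ cannot be removed, as the next theorem shows.

**Theorem 2.2 (Efficiency implies universality).** *For every $G\le S_n$, there is a continuous $G$-invariant function $f\colon[0,1]^n\to[0,1]$ with the following properties.*

1. *For each $\epsilon\in(0,1)$, a usual network of size at most $\epsilon^{-1}2^{C(\log n)^C}$ approximates $f$ with error less than $\epsilon$.*
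2. *Every $G$-invariant network which approximates $f$ with error less than $1/2$ has at least $w(G)$ nodes.*

**Corollary 2.1.** *For a sequence of groups $G_n\le S_n$, the following are equivalent.*

1. *$w(G_n)$ is bounded by a quasi-polynomial in $n$.*
2. *Whenever a usual network of size $W$ approximates a $G_n$-invariant function on $[0,1]^n$ with error less than $\epsilon$, so does a $G_n$-invariant network whose size is bounded by a fixed quasi-polynomial in $n+W$.*
3. *The same holds for $G_n$-equivariant maps and networks.*

For graphs, one usually has universality only on a class of inputs. To cover this case, let $\mathcal K$ be a $G$-stable family of subsets of $X$ which is closed under taking subsets. Put
$$K_{\mathcal K}=\{x\in[0,1]^n\mid\operatorname{supp}x\in\mathcal K\}.$$
We say that $\Omega$ *identifies* $\mathcal K$ if, for all $x\in K_{\mathcal K}$ and $y\in[0,1]^n\setminus Gx$, some $G$-invariant network of type $\Omega$ takes different values at $x$ and $y$. A universal type identifies the family of all subsets.

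**Theorem 2.3 (Restricted inputs).** *Suppose only that $\Omega$ identifies $\mathcal K$. Then the invariant part of Theorem 2.1 holds for $K\subset K_{\mathcal K}$. The equivariant part holds if, in addition, $\operatorname{supp}x\cup\{i\}\in\mathcal K$ for all $x\in K$ and $i\in X$.*

**Example 2.2 (Graphs).** Let $S_m$ act on ordered pairs of vertices, and let $\mathcal K$ be a class of directed graphs closed under deleting edges. Suppose that invariant graph networks of order $k\ge2$ distinguish every weighted graph supported in $\mathcal K$ from every non-isomorphic weighted graph. Then, on this class, invariant graph networks of order $O(k\log^2m)$ and size $O(m^2W)+m^{O(k\log^3m)}$ approximate each invariant function as well as any usual network of size $W$.

## 3 Canonical forms

In this section, $\Omega$ identifies $\mathcal K$. We put $w=|\Omega|$ and $\ell=\lfloor\log w\rfloor+1$, so that $n<w<2^\ell$ and $\ell\ge2$.

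A *colouring* is a map from $X$ to a finite set of colours, one of which, $0$, is blank. Its support is the set of points which are not blank. We extend it by $0$ to $\Omega$, and we write $G_x$ for the stabilizer of a colouring $x$. Networks receive and return colourings in one-hot encoding.

**Proposition 3.1.** *There is a $G$-network of size $w^{O(\log^2n)}$, with trivial action on its output layer, which maps every colouring $x\colon X\to\{0,\dots,2n+1\}$ with $\operatorname{supp}x\in\mathcal K$ to an element of $Gx$. If the nonabelian composition factors of $G$ have order at most $d$, then size $w^{O_d(1)}$ suffices.*

The last assertion is proved in Appendix D. The proof of the first has four steps.

1. We introduce tables, which describe a colouring without naming any point.
2. We compute a table of $x$ by a $G$-network.
3. We compute, from a table, the tables of a finer colouring with smaller orbits.
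4. We use these tables to rebuild $x$ one entry at a time.

We begin with step 1. Let $[\omega,\omega']$ denote the $G$-orbit of a pair in $\Omega^2$. Our algorithms have the list of these orbits built in. For a colouring $x$, define
$$c_0^x(\omega)=([\omega,\omega],x(\omega)),\qquad c^x_{r+1}(\omega)=\Big(c^x_r(\omega),\ \{\!\{([\omega,\omega'],c_r^x(\omega'))\mid\omega'\in\Omega\}\!\}\Big),$$
where the double braces denote a multiset. We write $x\sim y$ if the multisets of values of $c_r^x$ and $c_r^y$ agree for every $r$. The following lemma is our only use of the hypothesis on $\Omega$.

**Lemma 3.1.** *If $\operatorname{supp}x\in\mathcal K$ and $x\sim y$, then $y\in Gx$.*

*Proof.* Regard the colours as distinct numbers in $[0,1]$, with blank equal to $0$. Take a $G$-invariant network of type $\Omega$, and identify each orbit in each layer with an orbit in $\Omega$. Between two such orbits, the weight from $\omega'$ to $\omega$ depends only on $[\omega,\omega']$. The bias is constant on each orbit.

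By induction, on each orbit of layer $r$, the value at $\omega$ is a fixed function of $c_r(\omega)$. Hence the network takes the same value at $x$ and $y$. Since $\Omega$ identifies $\mathcal K$, we obtain $y\in Gx$. ∎

For $O\subset X$ and $t\ge2$, let $U(O,t)$ be the set of tuples over $\Omega$ of length at most $t$ in which at most two positions have entries outside $O$. It includes the empty tuple. We write $u\omega$ for the tuple $u$ followed by $\omega$.

**Definition 3.1.** Let $z$ be a colouring and let $O$ be $G_z$-stable. A *$(z;O,t)$-system* is an equivalence relation $\equiv$ on $U(O,t)$ with the following properties.

- **(S1)** Every class is $G_z$-stable.
- **(S2)** Equivalent tuples have the same length, the same orbits $[u_a,u_b]$, the same colours $z(u_a)$, and the same positions with entries in $O$.
- **(S3)** Equivalent tuples remain equivalent when their positions are permuted or deleted in the same way.
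- **(S4)** For every class $Y$, the number $\#\{\omega\mid u\omega\in Y\}$ depends only on the class of $u$.

The *table* of the system lists the classes under arbitrary names. For each class, it gives the data in (S2) and (S4), and the classes obtained by exchanging two positions or deleting the last one. The classes of tuples of length one are called *point classes*.

A table does not say which tuples lie in which class. If $O'\subset O$ is a union of point classes, then a system restricts to a $(z;O',t)$-system, whose table is a part of the given one.

**Lemma 3.2.** *Consider a $(z;O,t)$-system.*

*(a) If $O\subset\operatorname{supp}z\in\mathcal K$ and $s\le t-2$, then the classes in $O^s$ are the $G_z$-orbits.*

*(b) Let $x'$ be a colouring which is constant on each point class. From the table, the values of $x'$ on these classes, and an explicit colouring $y$, one can decide in polynomial time whether $x'\sim y$.*

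*Proof.* (a) For $u\in O^s$, let $z^u$ give the colour $(z(i),\{a\mid u_a=i\})$ to each $i\in\operatorname{supp}z$, and be blank elsewhere. Let $u\equiv v$. We claim that
$$u\omega\equiv v\omega'\quad\Longrightarrow\quad c_r^{z^u}(\omega)=c_r^{z^v}(\omega').$$
For $r=0$, this follows from (S2). For the induction step, note that every tuple $u\omega\xi$ with $\xi\in\Omega$ lies in $U(O,t)$. So (S4) gives a bijection $\xi\mapsto\xi'$ of $\Omega$ with $u\omega\xi\equiv v\omega'\xi'$. Then $[\omega,\xi]=[\omega',\xi']$ and $u\xi\equiv v\xi'$, which proves the claim.

Applying (S4) to $u\equiv v$, we obtain $z^u\sim z^v$. By Lemma 3.1, some $g\in G$ carries $z^u$ to $z^v$. It fixes $z$ and maps $u$ to $v$. The converse is (S1).

(b) Let $Y$ be a point class and $R$ a $G$-orbit of pairs. The number of $\xi\in Y$ with $[\omega,\xi]=R$ depends only on the class of $\omega$, and it is a sum of entries of the table. The table also gives $|Y|$. Hence $c_r^{x'}$ is constant on point classes and can be computed on them.

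We run this computation together with that for $y$, renaming the values jointly after each round. The joint partition is stable after at most $2w$ rounds, and then we compare multiplicities. ∎

Step 2 is the following form of Weisfeiler–Leman refinement, proved in Appendix B.

**Lemma 3.3.** *There is a $G$-network of size $|U(X,t)|^{O(1)}$, with trivial action on its output layer, which maps each colouring $x\colon X\to\{0,\dots,2n+1\}$ to the table of an $(x;X,t)$-system.*

Next we turn to step 3. Put
$$t_0=34\ell\lceil\log n\rceil+3,\qquad N=|U(X,t_0)|\le(t_0+1)^3w^2n^{t_0}=w^{O(\log^2n)}.$$
A colouring $z'$ *refines* $z$ if it is obtained by attaching labels to the colours of some points of $\operatorname{supp}z$.

**Lemma 3.4 (Splitting).** *Let $O\subset\operatorname{supp}z\in\mathcal K$, where $O$ is a $G_z$-orbit with $|O|\ge2$. Consider a $(z;O,t)$-system with $34\ell+3\le t\le t_0$. Then there is a refinement $z'$ of $z$ with the following properties.*

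1. *The $G_{z'}$-orbits $O_1,\dots,O_p$ in $O$ have at most $|O|/2$ points each.*
2. *There are $(z';O_j,t-34\ell)$-systems for $1\le j\le p$, all with the same point classes. These classes refine the old point classes, and include $O_1,\dots,O_p$.*
3. *Their tables, with common names for the point classes, and the map from new to old point classes, can be computed from the given table in time $N^{O(1)}$.*

The proof is in Appendix C. Its idea is as follows. Often it suffices to label $O(\ell)$ blocks of $O$, and this only uses up some positions of the tuples. Otherwise a large alternating group permutes a set of blocks, and we label all of them. There are too many such labelings for a small $G$-network to try. However, each tuple that we need depends on only $3\ell$ of the labels, so the old table already determines the new ones.

Finally we carry out step 4.

*Proof of the first assertion of Proposition 3.1.* For $S\subset X$, let $x_S$ agree with $x$ on $S$ and be blank elsewhere. We describe a recursive procedure. It receives:

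- the table of a $(z;O,t)$-system, where $z$ refines $x$, the set $O\subset\operatorname{supp}x$ is a $G_z$-orbit, and $34\ell\log|O|+3\le t\le t_0$;
- a union $S$ of point classes, disjoint from $O$ and given by the names of the classes;
- an explicit colouring $y\in Gx_S$.

It returns an element of $Gx_{S\cup O}$.

Suppose first that $O=\{i\}$. The table gives the colour $x(i)$. For each blank position of $y$, we insert this colour there and test whether the result $y'$ satisfies $x_{S\cup O}\sim y'$, using Lemma 3.2(b). If $y=g\cdot x_S$, then the position $g(i)$ passes the test. By Lemma 3.1, every $y'$ which passes lies in $Gx_{S\cup O}$. We return the first one.

Suppose next that $|O|\ge2$. We apply Lemma 3.4. For $j=1,\dots,p$ in turn, we call the procedure on $O_j$, with the set $S\cup O_1\cup\dots\cup O_{j-1}$ and the latest colouring. The bound on $t$ is preserved because $|O_j|\le|O|/2$. The last call returns an element of $Gx_{S\cup O}$.

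Now compute the table of an $(x;X,t_0)$-system by Lemma 3.3. By Lemma 3.2(a), applied to its restriction to $\operatorname{supp}x$, the point classes in $\operatorname{supp}x$ are $G_x$-orbits. Starting from $S=\emptyset$ and the blank colouring, we apply the procedure to these classes in turn. The result lies in $Gx$.

There are at most $2n$ calls in all, so the computation from the table takes time $N^{O(1)}$. It is therefore performed by a Boolean circuit of size $N^{O(1)}$, and hence by a ReLU network of size $N^{O(1)}$. The group acts trivially on the table, so this part is a $G$-network with trivial actions. ∎

## 4 Invariant and equivariant cases

We prove Theorem 2.3. Theorem 2.1 follows by taking all subsets for $\mathcal K$ and mapping $K$ into $[0,1]^n$ by the same affine map in each coordinate.

Let $\Lambda$ be a Lipschitz constant of $\mathcal N$ for the maximum norm. Choose $\eta>0$ with
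$$\sup_K\|F-\mathcal N\|_\infty+\Lambda\eta<\epsilon.\tag{1}$$
Continuous canonical forms need not exist (Dym et al., 2024). We therefore compute several candidates, most of which are correct.

**Scales.** Put $s_j=\eta(2n)^{-j}$ for $0\le j\le2n$, and put $x_0=0$. Sort the numbers $x_0,\dots,x_n$. We call a scale $s=s_j$ *clean* for $x$ if none of the $n$ consecutive gaps lies in $(s/n,2s)$. These $2n+1$ intervals are disjoint, so at least $n+1$ scales are clean.

At a clean scale, the numbers form clusters of diameter at most $s$, separated by gaps of at least $2s$. Put
$$z(i)=\sum_{k=0}^n\min\Big\{1,\mathrm{ReLU}\Big(\frac{x_i-x_k}{s}-1\Big)\Big\}.$$
Then $z(i)\in\{0,\dots,n\}$ counts the numbers in the clusters below that of $x_i$. So $z$ colours the coordinates by their clusters, and $\operatorname{supp}z\subset\operatorname{supp}x$.

For $a\ge1$, let $v_a$ be the mean of the $x_i$ with $z(i)=a$, or $0$ if there are none. Put $v_0=0$. The vector $x'=(v_{z(i)})_i$ satisfies $\|x'-x\|_\infty\le\eta$.

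These quantities are computed by $G$-networks of size $n^{O(1)}$. Indeed, indicators of integer values are computed exactly by ReLU functions. With $m_a=\sum_i\mathbf 1[z(i)=a]$, we have
$$\sigma_a=\sum_i\mathrm{ReLU}\big(x_i+\mathbf 1[z(i)=a]-1\big),\qquad v_a=\sum_{q=1}^n\mathrm{ReLU}\Big(\frac{\sigma_a}{q}-n\,\mathbf 1[m_a\ne q]\Big).$$

**Invariant case.** At each scale, we apply Proposition 3.1 to $z$, call the output $y$, and compute
$$\hat x_i=\sum_{a=1}^n\mathrm{ReLU}\big(v_a+\mathbf 1[y(i)=a]-1\big).\tag{2}$$
The action on these nodes is trivial, so we may attach a copy of $\mathcal N$ to them.

At a clean scale, $y=g\cdot z$ for some $g\in G$, and hence $\hat x=g\cdot x'$. For $x\in K$, we obtain
$$|\mathcal N(\hat x)-F(x)|\le\Lambda\eta+|\mathcal N(g\cdot x)-F(g\cdot x)|.$$
Thus a majority of the $2n+1$ outputs have error at most the left side of (1), and so does their median. A sorting network of size $O(n^2)$ computes the median. The total size is $O(nW)+w^{O(\log^2n)}$.

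**Equivariant case.** We use the stabilizer reduction of Sannai et al. (2019). Fix an orbit of $G$ in $X$ and a point $i_0$ in it. If $g(i)=i_0$, then $F(x)_i=F(g\cdot x)_{i_0}$.

We give the preceding network a second input $e\in\mathbb R^X$, and apply Proposition 3.1 to $z+(n+1)e$. Let $e=e_i$ be the basis vector of a point $i$ in our orbit. At a clean scale, the output has exactly one entry larger than $n$, at a position $i'$ in the same orbit. A Boolean circuit applies a fixed element of $G$ which takes $i'$ to $i_0$, and reduces the entries modulo $n+1$. The result is $y=g\cdot z$ with $g(i)=i_0$.

We now use (2), the $i_0$-th output of $\mathcal N$, and the median. This gives a $G$-network $\mathcal M_0(x,e)$ with one output, for which $|\mathcal M_0(x,e_i)-F(x)_i|$ is at most the left side of (1).

Take one copy of $\mathcal M_0(\,\cdot\,,e_i)$ for each $i$ in the orbit, all reading the same input $x$. Let $G$ act on the node $\nu$ of the copy $i$ by $g\cdot(i,\nu)=(g(i),g\nu)$. This is the action induced from $\operatorname{Stab}_G(i_0)$. It preserves the weights. Since $g\cdot e_i=e_{g(i)}$, it also preserves the biases.

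Doing this for all orbits gives the required $G$-equivariant network, with $n$ copies in total.

By Appendix B, the orbits in the layers of the invariant network occur in $U(X,t_0)^2$. They are therefore isomorphic to orbits in $\Omega^4\times X^s$ with $s\le2t_0$. The equivariant case adds one factor $X$. The bound $w^{C(d)}$ follows in the same way from the last assertion of Proposition 3.1. ∎

## 5 Necessity of universal layers

*Proof of Theorem 2.2.* Put $M=n^{n+1}$. For $a\in\{0,\dots,M\}^n$, let $p(a)$ be the vector of residues of the $a_i$ modulo $n$. Let $q(a)$ be the vector of the last $n$ digits of $\min_i\lfloor a_i/n\rfloor$ in base $n$. Define
$$\psi(a)=\mathbf 1[\,p(a)\in G\,q(a)\,],\qquad f(x)=\int_0^1\psi\big(\lfloor Mx_1+\theta\rfloor,\dots,\lfloor Mx_n+\theta\rfloor\big)\,d\theta.$$
The map $p$ is equivariant and $q$ is invariant. Hence $\psi$ and $f$ are $G$-invariant. Moreover, $f$ is continuous and $f(a/M)=\psi(a)$.

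We prove the first assertion. By Fact A.6, $\psi$ has a Boolean circuit of quasi-polynomial size. The integrand has at most $n$ jumps, so its mean over $\theta=0,1/T,\dots,(T-1)/T$ differs from $f(x)$ by at most $n/T$.

The binary digits of $\lfloor Mx_i+\theta\rfloor$ are computed by successive comparisons and subtractions. If we use ramps of width $1/(2T)$ for the comparisons, the result is exact unless $Mx_i+\theta$ lies within $1/(2T)$ below an integer. For each $i$, this happens for at most one of our values of $\theta$. We run the circuit for each $\theta$, clip the outputs to $[0,1]$, and average. The error is at most $2n/T$, so $T=\lfloor2n/\epsilon\rfloor+1$ suffices.

For the second assertion, let $\mathcal M$ be a $G$-invariant network with error less than $1/2$, and let $\Omega$ be the disjoint union of its layers. We show that $\Omega$ is universal.

Let $x,x'\in[0,1]^n$ lie in different orbits. If their multisets of entries differ, then $\sum_ih(x_i)$ separates them for some piecewise linear $h$. Otherwise, number their common values $v_0,\dots,v_k$, where $k<n$. Let $y$ be the vector with $x_i=v_{y_i}$, and let $b$ be the integer with digits $y$ in base $n$. Choose a piecewise linear $h$ with $h(v_j)=(j+nb)/M$, and apply it to each coordinate. Then $f(h(x))=1$ and $f(h(x'))=0$. Hence $\mathcal M\circ h$ separates $x$ and $x'$.

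In both cases the separating network has type $\Omega$. By the Stone–Weierstrass theorem, polynomials in such networks are dense in the continuous invariant functions. Such a polynomial is approximated by running the networks in parallel and attaching a usual network, whose nodes are copies of $*$. Therefore $\Omega$ is universal, and $|\Omega|\ge w(G)$. ∎

*Proof of Corollary 2.1.* Theorem 2.1 shows that 1 implies 3. To see that 3 implies 2, apply 3 to $(f,\dots,f)$ and average the outputs. Theorem 2.2 with $\epsilon=1/4$ shows that 2 implies 1. ∎

## 6 Conclusion

For every permutation group, the number $w(G)$ determines the worst-case cost of layerwise equivariance up to quasi-polynomial terms. To prove that equivariant models can match usual models in size, it is thus enough to prove that small layer types separate the orbits.

Our theorem concerns the existence of networks and says nothing about training. The networks are deep, have large weights, and use larger layers than the universal type from which we start. We do not know whether that type itself is always efficient, or whether the overhead can be made polynomial for all groups.

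## Appendix A. Review of permutation groups

A transitive group is *primitive* if it preserves no equivalence relation other than the two trivial ones. A *base* is a set of points whose pointwise stabilizer is trivial. We use the following published results, several of which depend on the classification of finite simple groups.

**Fact A.1** (Liebeck, 1984). Let $P$ be a primitive group of degree $p\ge2$. Either $P$ has a base of size less than $9\log p$, or $A_m^r\le P\le S_m\wr S_r$, in the product action on $r$-tuples of $k$-subsets of $\{1,\dots,m\}$, where $r\ge1$ and $1\le k\le m/2$.

**Fact A.2** (Dixon & Mortimer, 1996, §7.3). A $6$-transitive group on a finite set $\Delta$ contains $\operatorname{Alt}(\Delta)$.

**Fact A.3** (a special case of Dixon & Mortimer, 1996, Theorem 5.2A). Let $\ell\ge2$ and $|\Delta|\ge10\ell$. A subgroup of index less than $2^\ell$ in $\operatorname{Alt}(\Delta)$ contains $\operatorname{Alt}(\Delta\setminus\Sigma)$ for some set $\Sigma$ with $|\Sigma|<\ell$. Here $\operatorname{Alt}(\Delta\setminus\Sigma)$ fixes $\Sigma$ pointwise.

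**Fact A.4** (the Unaffected Stabilizer Theorem of Babai, 2016). Let $H$ be a permutation group on $\Omega$, and let $\varphi\colon H\to A_k$ be a surjective homomorphism, where $k>\max\{8,2+\log|\Omega|\}$. Then the pointwise stabilizer of $\{\omega\mid\varphi(H_\omega)=A_k\}$ is mapped onto $A_k$.

**Fact A.5** (Babai et al., 1982). A primitive group of degree $p$ whose nonabelian composition factors have order at most $d$ has order at most $p^{\kappa}$, where $\kappa$ depends only on $d$.

**Fact A.6** (Babai, 2016; see also Helfgott, 2017). Given generators of $G\le S_n$ and two strings $x,y$ of length $n$, one can decide in quasi-polynomial time whether $y\in Gx$.

## Appendix B. Proof of Lemma 3.3

The following operations are performed exactly by $G$-networks of polynomial size. Values needed later are carried along by identity layers.

(a) We can run the same Boolean circuit at every point of a $G$-set $V$, with constants that depend only on the orbit of the point.

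(b) Given a $G$-stable relation between $V$ and $V'$, and one bit at each point of $V'$, we can give each $v\in V$ the sum of the bits at its neighbours. The sum $a$ is converted to bits by $\mathbf 1[a\ge q]=\mathrm{ReLU}(a-q+1)-\mathrm{ReLU}(a-q)$. Copying along an equivariant map is a special case.

(c) Given bit strings $\sigma_v$ for $v\in V$, padded to equal length, we can compute $\operatorname{rank}(v)=\#\{v'\mid\sigma_{v'}<\sigma_v\}$. To do so, we copy the strings to $V\times V$, compare them, and sum.

(d) We can list the distinct strings $\sigma_v$ on nodes with trivial action. For each rank $a$ and each bit position $b$, we sum $\mathbf 1[\operatorname{rank}(v)=a]\wedge\sigma_{v,b}$ over $v$ and test whether the sum is positive. We record in the same way which ranks occur.

Let $V=U(X,t)$. In round $0$, the string of $u\in V$ consists of the data in (S2). In round $r+1$, it consists of these data and the following, where all ranks are those of round $r$:

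- the rank of $u$;
- the ranks of the tuples obtained by exchanging two positions or deleting the last one;
- for each $a$, the number of $\omega$ such that $u\omega\in V$ has rank $a$.

Each round refines the partition by ranks, so this partition is stable after $|V|$ rounds. It satisfies (S2) by construction, (S3) and (S4) by stability, and (S1) by equivariance. The list of distinct strings in the next round is its table, with the ranks as names.

Every orbit used in this network is isomorphic to an orbit in $V\times V$. ∎

## Appendix C. Proof of Lemma 3.4

Put $B=G_z$ and $t'=t-34\ell\ge3$.

**Blocks.** By Lemma 3.2(a), the $B$-stable relations on $O$ are the unions of classes of pairs. Their inverses and compositions can be read from the table. Start with equality. As long as possible, add a class and pass to the generated equivalence relation, subject to the result being different from $O\times O$.

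This gives a maximal $B$-stable equivalence relation $E\ne O\times O$. We call its equivalence classes *blocks*. They have equal size, and $B$ acts primitively on them.

**Types.** Let $u\in U(O,t)$, and let $\beta=(\beta_1,\dots,\beta_q)$ be a tuple of blocks with $|u|+2q\le t$. The *type* $\operatorname{tp}(u;\beta)$ is the set of classes of the tuples $ub$ with $b\in\beta_1\times\dots\times\beta_q$, together with the number $q$.

The class of any one such $ub$ determines the type. Indeed, by (S4) it determines the classes of all extensions $ubb'$ with $b'\in O^q$. By (S3), we can select those with $b_a\,E\,b'_a$ for all $a$, and delete $b$.

Thus the types can be listed from the table. By choosing representatives of the blocks, we obtain the following properties. All the data in (T1) and (T2) are computable from the table.

- **(T1)** A type determines the class of $u$, which blocks are equal, and which entries lie in which blocks. It also determines the types obtained by deleting or permuting entries or blocks.
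- **(T2)** For every type $\tau$, the type of $(u;\beta)$ determines the number of $\omega$ with $\operatorname{tp}(u\omega;\beta)=\tau$. It also determines the number of blocks $\beta'$ with $\operatorname{tp}(u;\beta\beta')=\tau$.
- **(T3)** Types are constant on $B$-orbits. When $u$ is empty, two tuples of blocks have the same type exactly when they lie in the same $B$-orbit.

Here (T1) follows from (S3). Property (T2) follows from (S3) and (S4), where we divide by the block size in the second count. Property (T3) follows from (S1) and Lemma 3.2(a).

Below, $|u|\le t'$ and $q\le17\ell$, so all the types that we use are defined.

**Candidates.** A *candidate* consists of a tuple $\gamma$ of at most $11\ell$ distinct blocks and a set $\Delta$ of blocks, subject to the following condition. Let $H\le B$ be the subgroup which stabilizes each block of $\gamma$. Either $\Delta$ is empty, or it is an $H$-orbit with $|\Delta|\ge10\ell$ on which $H$ induces a group containing $\operatorname{Alt}(\Delta)$.

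Let $L\le H$ be the subgroup which also stabilizes each block of $\Delta$. The candidate is *good* if every $L$-orbit in $O$ has at most $|O|/2$ points.

We show that a good candidate exists. Apply Fact A.1 to the action on blocks. In the first case, take a base for $\gamma$ and put $\Delta=\emptyset$. Then $L$ stabilizes every block.

In the second case, the blocks are $r$-tuples of $k$-subsets of $[m]=\{1,\dots,m\}$. Since $2^k\le\binom mk\le n$, we have $k<\ell$. Fix a value $R$ of the last $r-1$ coordinates, and put
$$\gamma_a=([k+1]\setminus\{a\},R)\quad(1\le a\le k+1),\qquad\Delta=\{([k-1]\cup\{a\},R)\mid k+2\le a\le m\}.$$
The blocks $\gamma_1$ and $\gamma_2$ differ only in the first coordinate. So an element of $H$ preserves that coordinate position, fixes $R$, and acts on the first coordinate by a permutation $\pi\in S_m$ which fixes $[k+1]$ pointwise.

Hence $H$ preserves $\Delta$. It induces at least $\operatorname{Alt}(\Delta)$, because the group induced by $B$ contains $A_m^r$. For an element of $L$, we have $\pi=1$. Thus each $L$-orbit has at most $|O|/\binom mk\le|O|/2$ points. If $|\Delta|<10\ell$, we append the blocks of $\Delta$ to $\gamma$ and replace $\Delta$ by $\emptyset$. In either case we have a good candidate.

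The algorithm describes a candidate by the type of $\gamma$ and, if $\Delta\ne\emptyset$, by the type of $\gamma$ followed by a block of $\Delta$. By (T2) and (T3), it can compute $|\Delta|$ and test whether $H$ is $6$-transitive on $\Delta$. By Fact A.2, it can therefore list the descriptions of all candidates.

Fix a description. For the analysis only, choose a candidate with this description and a numbering of $\Delta$. The algorithm refers to the blocks of $\Delta$ by their numbers. Let $z'$ be obtained from $z$ by giving each block of $\gamma$ and of $\Delta$ its own label. Then $G_{z'}=L$.

We now compute the new tables, and in particular the sizes of the $L$-orbits. The algorithm returns the result for the first good candidate.

**Supports.** Suppose that $\Delta\ne\emptyset$. We say that $\Sigma\subset\Delta$ *supports* a tuple $u$ if the group induced by $H_u$ on $\Delta$ contains $\operatorname{Alt}(\Delta\setminus\Sigma)$. Every larger set then supports $u$ as well.

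*Claim. If $u\in U(O,3)$, or if $u\in U(O',t')$ for an $L$-orbit $O'\subset O$, then a set of at most $3\ell$ blocks supports $u$.*

For $\omega\in\Omega$, the subgroup $H_\omega$ has index at most $w<2^\ell$. By Fact A.3, a set of fewer than $\ell$ blocks supports $\omega$. The same set supports every point of $L\omega$, because $L$ acts trivially on $\Delta$.

The entries of $u$ lie in at most three $L$-orbits. So one set $\Sigma$ with $|\Sigma|\le3\ell$ supports each entry separately. Let $H'$ be the preimage of $\operatorname{Alt}(\Delta\setminus\Sigma)$ in $H$. The stabilizer in $H'$ of each entry is mapped onto this alternating group, whose degree is at least $7\ell>\max\{8,2+\log w\}$. By Fact A.4, so is $H'_u$. This proves the claim.

The bound in the claim does not depend on the length of $u$. This is why each splitting costs only an additive amount of $t$.

**Profiles.** Put $c=3\ell$ if $\Delta\ne\emptyset$, and $c=0$ otherwise. Let $D$ be the set of $c$-tuples of distinct elements of $\Delta$. The group $H$ is transitive on $D$. The *profile* of $u\in U(O,t')$ is the function
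$$\pi_u(\delta)=\operatorname{tp}(u;\gamma\delta)\qquad(\delta\in D).$$
We write $u\approx v$ if $\pi_u=\pi_v$.

Call $(u,\delta)$ *saturated* if $\operatorname{tp}(u;\gamma\delta\delta')$ is the same for all $\delta'\in D$ disjoint from $\delta$. Membership of a block in $\Delta$ is determined by its type together with $\gamma$. So by (T1) and (T2), the type $\tau=\pi_u(\delta)$ determines whether $(u,\delta)$ is saturated, and if so, it determines the common type of the extensions. We then call $\tau$ saturated.

If the entries of $\delta$ include a set supporting $u$, then $(u,\delta)$ is saturated. Indeed, the alternating group on the remaining blocks, of which there are at least $7\ell\ge c+2$, is transitive on the tuples $\delta'$. Thus every tuple in the claim is saturated with some $\delta$. If $\Delta=\emptyset$, every tuple is trivially saturated.

If $(u,\delta)$ is saturated, then the whole profile of $u$ can be computed from $\tau$ and $\delta$. To find $\pi_u(\delta'')$, choose $\delta'\in D$ disjoint from $\delta$ such that every entry of $\delta''$ occurs in $\delta\delta'$. The type of $(u;\gamma\delta\delta')$ is known, and (T1) gives that of $(u;\gamma\delta'')$.

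Now take any $\delta\in D$, and any saturated type $\tau$ whose tuple of blocks has the type of $\gamma\delta$. The set
$$Y(\tau,\delta)=\{u\mid\operatorname{tp}(u;\gamma\delta)=\tau\}$$
is nonempty by (T3). Its members have the same profile, as we just saw. Conversely, every tuple with that profile belongs to it. Hence $Y(\tau,\delta)$ is a class of $\approx$.

The algorithm lists these classes by their profiles and removes repetitions. The listed classes cover $U(O,3)$, and they cover $U(O',t')$ for every $L$-orbit $O'\subset O$.

**The new tables.** The set $U(O,3)$ is a union of classes of $\approx$. We check that $\approx$ is a $(z';O,3)$-system.

- Property (S1) holds by (T3), since $L$ fixes $\gamma$ and every element of $D$.
- Properties (S2) and (S3) hold by (T1). In particular, the profile shows which labelled block, if any, contains a given entry, and so it gives the colour of that entry under $z'$.
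- For (S4), write a class as $Y(\tau,\delta)$. The number of $\omega$ with $u\omega\in Y(\tau,\delta)$ is determined by $\pi_u(\delta)$, by (T2).

All these data are computed from the profiles and the old table.

By Lemma 3.2(a), applied to this system, its point classes in $O$ are exactly the $L$-orbits $O_1,\dots,O_p$. Their sizes show whether the candidate is good. It also follows that each $U(O_j,t')$ is a union of listed classes, which we recognize from the point classes of their entries. The same three checks show that $\approx$ is a $(z';O_j,t')$-system, and they give its table.

All these systems have the same point classes, and (T1) maps them to the old point classes. There are $N^{O(1)}$ descriptions of candidates and $N^{O(1)}$ types, and $|D|\le n^{3\ell}\le N$. The running time is therefore $N^{O(1)}$. ∎

## Appendix D. Groups with bounded composition factors

We prove the last assertion of Proposition 3.1. The assumption on composition factors passes to subgroups and quotients. Let $\kappa$ be as in Fact A.5.

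We claim that if $B\le G$ acts on $Y\subset X$ with orbits of size at most $q$, then $Y$ has an ordering in which every initial segment has at most $q^\kappa$ images under $B$. We use induction on the largest orbit size. By listing the orbits one after another, we may assume that $Y$ is a single orbit with at least two points.

Choose a primitive action on $p\ge2$ blocks. Its kernel has index at most $p^\kappa$ and orbits of size at most $q/p$. In the ordering for the kernel, every initial segment has at most $p^\kappa(q/p)^\kappa$ images under $B$. This proves the claim.

Let $S_0\subset\dots\subset S_n$ be the initial segments obtained for $G$ and $X$. The $G$-set $\mathcal S$ of all their images has at most $(n+1)n^\kappa$ elements. For each $S\in\mathcal S$, we apply a copy of the network of Lemma 3.3, with $t=2$, to $x_S$. With the diagonal action, these copies form a $G$-network. By operation (d) of Appendix B, we list the distinct pairs consisting of $|S|$ and the table of $x_S$ on nodes with trivial action.

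We now rebuild $x$, starting from the blank colouring $y_0$. Suppose that $y_j\in Gx_S$ for some $S=gS_j$. Try each colouring $y'$ which differs from $y_j$ in at most one entry. By Lemma 3.2(b), test whether $y'\sim x_{S'}$ for some $S'\in\mathcal S$ of size $j+1$.

The set $S'=gS_{j+1}$ shows that some $y'$ passes. By Lemma 3.1, any $y'$ which passes can serve as $y_{j+1}$. Finally, $y_n\in Gx$. The whole network has size $w^{O_d(1)}$. ∎
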